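\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\longthmtitle}[1]{{\itshape(#1).}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Iu}{\mathcal{I}^{u}}
\newcommand{\St}{\widetilde S}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\begin{document}

\title{\LARGE Predictive frequency control without a stability filter:\\
stability at every horizon in linearized power grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
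Predictive frequency controllers are usually stabilized by an added
device, such as a terminal ingredient, a sign constraint, or a filter
that overrides the optimizer. We show that, for linearized swing
dynamics and an exact prediction model, the weights of the cost can do
this job for every length of look-ahead. We first consider quadratic
costs whose effort and frequency weights satisfy a bus-by-bus matching
condition. If the stage weights decrease linearly to zero, then
receding-horizon control is exponentially stabilizing for every network,
actuator set, sampling period, and horizon. The result extends to every
detectable passive linear system with matched weights. Equal stage
weights fail on two buses for every horizon of at least two steps, and
the linear taper gives the future more total weight than any other
profile that always stabilizes. We then consider minimum-effort control
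under hard or soft frequency limits, with every bus actuated, no input
limits, and an infinite horizon discounted at any rate $\gamma>0$. This
controller is stabilizing from all feasible states, for all convex
frequency penalties that vanish near the nominal frequency, if and only
if effort at each bus is priced inversely to its damping plus $\gamma$
times its inertia.
\end{abstract}

\section{Introduction}

Keeping bus frequencies within limits at low cost is an optimal control
problem, and model predictive control (MPC) is the natural way to solve
it online. Its cost, however, says nothing about where the network
should end up. A controller with limited look-ahead may reduce the cost
it sees by feeding an oscillation whose cost comes later. Existing
designs prevent this by restricting or overriding the optimizer. Since a
power network left alone only dissipates energy, one may ask whether
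such restrictions are needed. We show that the answer depends on how the
cost is distributed along the horizon and among the buses, and we
identify distributions that are stabilizing however short the look-ahead
is.

\textit{Literature review:} Our starting point is the bilayered
controller of Zhang and Cort\'es~\cite{ZC-bilayer}. Its bottom layer is
an MPC that trades control effort against violations of the frequency
limits. Its top layer is the barrier feedback of~\cite{ZC-auto};
see~\cite{AD} for a recent decentralized barrier design. The authors
of~\cite{ZC-bilayer} single out stabilization without knowledge of the
equilibrium as an obstacle to MPC in power networks. They overcome it
with a stability filter that clips the MPC output, so that the actuators
never supply net energy when started from rest. The designs
in~\cite{ZC-regional,TUA} place a stability constraint inside the
optimization instead.

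In general MPC theory, stability at a prescribed horizon is obtained
from terminal costs and constraints~\cite{MRRS}. Schemes for passive
systems add a passivity constraint~\cite{REA} or a terminal
equality~\cite{PMIF}. Without such additions a finite horizon can
destabilize~\cite{BGW}, and the general guarantees require a long enough
horizon~\cite{GMTT,KZG}, stage weights that increase fast
enough~\cite{Alamir}, or a discount factor close enough to
one~\cite{PBND}. The undiscounted infinite-horizon problem for passive
systems is treated in~\cite{HJ}. In economic growth theory, heavily
discounted convex problems can have very general optimal
dynamics~\cite{BM}, whereas first-order problems with a symmetry
property behave much more regularly~\cite{MS}. The latter work is the
closest in spirit to our second result, which concerns second-order
dynamics with state constraints. We know of no earlier result in which
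decreasing stage weights guarantee stability at every horizon for
passive systems as a class.

\textit{Statement of contribution:} We prove two stability theorems, each
with a converse.

The first concerns a horizon of $N$ steps and a quadratic cost with
matched input and output weights. With stage weights $1-k/N$,
receding-horizon control stabilizes every detectable passive linear
system, for every $N$ (Theorem~\ref{thm:taper}). This covers linearized
swing networks with any actuator set and sampling period. Conversely,
stage weights that stabilize all two-bus networks must form a positive
definite sequence (Theorem~\ref{thm:converse}). The usual flat weights
therefore fail for every $N\geq2$, because the Dirichlet kernel changes
sign. The linear taper, which corresponds to the Fej\'er kernel, is
extremal among the profiles that always work.

The second concerns minimum effort under frequency limits, with all buses
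actuated and a discount rate $\gamma>0$. Let $E_i$, $M_i$ and $c_i$ be
the damping, inertia and effort weight of bus $i$. The optimal
trajectories of the linearized network converge, for every convex
frequency penalty vanishing near zero, exactly when $c_i(E_i+\gamma M_i)$
is the same at all buses (Theorem~\ref{thm:safe}). Hard limits are
included. The proof uses a multiplier of Zames--Falb type~\cite{ZF} and
a continuation argument in the spirit of~\cite{MR}.

Both theorems assume an exact linear model, which the filter
in~\cite{ZC-bilayer} does not need. For the nonlinear network, the first
gives local stability, and the second applies once the remainder of the
linearization is cancelled. We do not prove global convergence for a
finite horizon together with active frequency limits.

\section{Preliminaries}

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\jmath$ for the imaginary
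unit, $v^*$ for the conjugate transpose, and $\ones$ for the vector of
ones. For $R\succeq0$, let $|v|_R^2=v^*Rv$. A matrix is Schur if its
eigenvalues lie in the open unit disk. We use summation by parts in the
following form. If all initial sums of a finite sequence $(a_k)$ are
nonnegative, and $(b_k)$ is nonnegative and nonincreasing, then
$\sum a_kb_k\geq0$. The same holds with tail sums and nondecreasing
$(b_k)$.

\subsubsection*{Graph theory}
The graph $\mathcal G=(\mathcal I,\mathcal E)$ is undirected and
connected, with $n\geq2$ vertices and oriented incidence matrix
$D\in\real^{|\mathcal E|\times n}$. If $Y$ is diagonal and positive
definite, then $D^TYD$ is positive semidefinite with kernel
$\real\ones$.

\subsubsection*{Passive systems}
Consider a real system with as many inputs as outputs,
\begin{equation}\label{eq:sys}
 x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Fu_k .
\end{equation}
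It is \emph{passive with index} $\Gamma\succeq0$ if, in suitable state
coordinates, every step satisfies
\begin{equation}\label{eq:passive}
 \tfrac12|x_{k+1}|^2-\tfrac12|x_k|^2\leq S(u_k,y_k),\qquad
 S(u,y)\triangleq\re u^*y-|y|_\Gamma^2 .
\end{equation}
We always use such coordinates. The case $\Gamma=0$ includes lossless
systems. An inequality between real quadratic forms extends to complex
vectors by separating real and imaginary parts, so~\eqref{eq:passive}
also holds along complex trajectories.

\section{Problem statement}\label{sec:problem}

We use the network model of~\cite{ZC-bilayer},
\begin{equation}\label{eq:swing}
 \dot\lambda=D\omega,\qquad
 M\dot\omega=-E\omega-D^TY_b\sin\lambda+p+\alpha .
\end{equation}
The vector $\lambda\in\operatorname{range}(D)$ contains the angle
differences, $\omega$ the frequency deviations, and $p$ the constant
injections. The diagonal matrices $M$, $E$, $Y_b$ contain the inertias
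$M_i\geq0$, the damping coefficients $E_i>0$, and the positive line
susceptances. The input $\alpha$ vanishes outside a nonempty set
$\Iu\subseteq\mathcal I$. We assume that, for $\alpha=0$, there is an
equilibrium $(\lambda^\infty,0)$ with all $|\lambda^\infty_j|<\pi/2$.
Writing $\lambda-\lambda^\infty=D\theta$ and
$L=D^TY_b\diag(\cos\lambda^\infty)D$, the linearization is
\begin{equation}\label{eq:lin}
 \dot\theta=\omega,\qquad M\dot\omega+E\omega+L\theta=\alpha .
\end{equation}
Its state $x$ consists of $D\theta$ and the frequencies of the buses with
$M_i>0$. The other frequencies are linear functions of $(x,\alpha)$. In
coordinates with $|x|^2=\theta^TL\theta+\omega^TM\omega$,
\begin{equation}\label{eq:energy}
 \tfrac{d}{dt}\tfrac12|x|^2=\alpha^T\omega-\omega^TE\omega .
\end{equation}
By LaSalle's principle, \eqref{eq:lin} is exponentially stable when
$\alpha=0$. Its transfer matrix from $\alpha$ to $\omega$ is proper and
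stable, and equals
\[
 G(s)=Z(s)^{-1},\qquad Z(s)\triangleq Ms+E+L/s .
\]

We study two controllers. Neither has a terminal cost, a terminal
constraint, a stability constraint, or a filter, and neither stage cost
involves $\lambda^\infty$.

\emph{Finite-horizon controller.} Fix a sampling period $T>0$. Let $u_k$
be the input at the buses in $\Iu$, held constant on $[kT,(k+1)T)$, and
let $y_k$ be the mean frequency of these buses over the same interval.
Exact sampling of~\eqref{eq:lin} gives a system of the
form~\eqref{eq:sys}. At each sampling time the controller takes the
current state as $x_0$, solves
\begin{equation}\label{eq:mpc}
 \min_{u_0,\dots,u_{N-1}}\ \frac12\sum_{k=0}^{N-1}
 w_k\big(|u_k|_R^2+|y_k|_Q^2\big)\quad\text{subject to \eqref{eq:sys}},
\end{equation}
and applies $u_0$. Here $R\succ0$, $Q\succeq0$, and the \emph{stage
weights} $w_k$ are positive, with $w_0=1$. For the network,
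$R=\diag(c_i)$ and $Q=\diag(d_i)$. The solution is linear in $x_0$, and
we write $x_1=A_{\rm cl}x_0$ for the closed loop.

\emph{Minimum-effort controller.} Let $\Iu=\mathcal I$ and
$R=\diag(c_i)\succ0$. A \emph{frequency requirement} is a convex, lower
semicontinuous function $\phi:\real^n\to[0,\infty]$ that vanishes on a
ball $\{|\omega|\leq r\}$ with $r>0$. Given limits
$\underline\omega_i<0<\bar\omega_i$ on any set of buses
$\mathcal I^\omega$, two examples are the indicator function of these
limits and the soft penalty used in~\cite{ZC-bilayer},
\begin{equation}\label{eq:soft}
 \phi(\omega)=\frac12\sum_{i\in\mathcal I^\omega}
 d_i\dist\big(\omega_i,[\underline\omega_i,\bar\omega_i]\big)^2 .
\end{equation}
For a discount rate $\gamma>0$, the controller solves
\begin{equation}\label{eq:ocp}
 V(x_0)=\min_\alpha J(x_0,\alpha),\qquad
 J(x_0,\alpha)\triangleq\int_0^\infty e^{-\gamma t}
 \Big(\tfrac12|\alpha|_R^2+\phi(\omega)\Big)dt,
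\end{equation}
subject to~\eqref{eq:lin}. The time $1/\gamma$ plays the role of the
horizon. A state is \emph{feasible} if $V(x_0)<\infty$.

Our goal is to find weights that make these controllers stabilizing for
every $N$ and every $\gamma$, respectively.

\section{Finite-horizon controller with tapered weights}\label{sec:taper}

In this section, \eqref{eq:sys} is any system that is passive with index
$\Gamma$. For $z=(u,y)$, define
\[
 \St(z)\triangleq\re(Ru)^*Qy+|Ru|_\Gamma^2 .
\]
We call $R$ and $Q$ \emph{matched} if there is $g>0$ such that
\begin{equation}\label{eq:matched}
 \St(z)\geq g^2S(z)\qquad\text{for all }z .
\end{equation}
This holds for every $\Gamma$ if $RQ=g^2I$. In particular, it holds for
the cost $c|u|^2+d|y|^2$ with any $c,d>0$.

\subsection{Dissipation in the optimality conditions}

Call $(\psi,\psi_+,z)$, with $z=(u,y)$, an \emph{adjoint triple} if
\begin{equation}\label{eq:adjoint}
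 \psi=A^T\psi_++C^TQy,\qquad -Ru=B^T\psi_++F^TQy .
\end{equation}
Adjoint triples form a complex vector space. The optimality conditions
of~\eqref{eq:mpc} state that there are costates $\psi_0,\dots,\psi_N$,
with $\psi_N=0$, such that $(\psi_k,\psi_{k+1},w_kz_k)$ is an adjoint
triple for each $k<N$, where $z_k=(u_k,y_k)$. The next lemma is a form
of the standard fact that the dual of a passive system is passive.

\begin{lemma}\longthmtitle{Costate dissipation}\label{lem:dual}
Every adjoint triple satisfies
$\St(z)\leq\frac12|\psi_+|^2-\frac12|\psi|^2$.
\end{lemma}
\begin{proof}
Let $\eta=Qy$ and $\zeta=-Ru$, so that
$\St(z)=|\zeta|_\Gamma^2-\re\zeta^*\eta$. Take one step
of~\eqref{eq:sys} from the state $\psi$ with input $2\Gamma\zeta-\eta$.
Let $\tilde x$ be the next state and $\tilde y$ the output.
By~\eqref{eq:adjoint},
\[
 \re(\psi_+^*\tilde x+\eta^*\tilde y)
 =|\psi|^2+\re\zeta^*(2\Gamma\zeta-\eta)
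 =|\psi|^2+|\zeta|_\Gamma^2+\St(z).
\]
Since $2\re\zeta^*\Gamma\tilde y-|\tilde y|_\Gamma^2\leq|\zeta|_\Gamma^2$,
inequality~\eqref{eq:passive} gives
\[
 \tfrac12|\tilde x|^2-\tfrac12|\psi|^2\leq|\zeta|_\Gamma^2-\re\eta^*\tilde y .
\]
Hence $\St(z)\leq\re\psi_+^*\tilde x-\frac12|\tilde x|^2-\frac12|\psi|^2
\leq\frac12|\psi_+|^2-\frac12|\psi|^2$.
\end{proof}

\subsection{Stability at every horizon}

For finite $N$, set $w_N=0$ and
\[
 \kappa_k\triangleq\frac{w_{k-1}-2w_k+w_{k+1}}{w_k},\qquad 1\leq k\leq N-1 .
\]
We call the stage weights \emph{tapered} if
$0\leq\kappa_1\leq\dots\leq\kappa_{N-1}$. Tapered weights form a convex
sequence with $w_{N-1}>w_N$, so they are strictly decreasing. The main
example is the linear taper
\begin{equation}\label{eq:triangle}
 w_k=1-k/N,
\end{equation}
for which all $\kappa_k$ vanish. Another is
$w_k=\sinh(a(N-k))/\sinh(aN)$ with $a>0$.

\begin{theorem}\longthmtitle{Tapered weights stabilize passive
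systems}\label{thm:taper}
Let~\eqref{eq:sys} be passive with index $\Gamma$, let $R$ and $Q$ be
matched, and let $(QC,A)$ be detectable. Then $A_{\rm cl}$ is Schur in
each of the following cases:
\begin{enumerate}
\item $N\geq1$ is arbitrary and the stage weights are tapered;
\item $N=\infty$ and $w_k=\rho^k$ for an arbitrary $\rho\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first exclude eigenvalues on the unit circle. Suppose that
$A_{\rm cl}x_0=\mu x_0$ with $|\mu|=1$. Extend the optimal solution and
its costates linearly to this complex initial state. Since
$|x_1|=|x_0|$, \eqref{eq:passive} and~\eqref{eq:matched} give
\begin{equation}\label{eq:first}
 \St(z_0)\geq0 .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
 \psi_1=\mu\psi_0 .
\end{equation}

Consider case (i). Set $\psi_{N+1}=0$ and $z_N=0$, so that
$(\psi_k,\psi_{k+1},w_kz_k)$ is an adjoint triple for $k=N$ as well. Let
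$\psi_k'=\psi_{k+1}-\mu\psi_k$. For $0\leq k\leq N-1$, linearity shows
that $(\psi_k',\psi_{k+1}',w_{k+1}z_{k+1}-\mu w_kz_k)$ is an adjoint
triple. Summing Lemma~\ref{lem:dual} and using $\psi_N'=0$,
\begin{equation}\label{eq:upper}
 \Sigma\triangleq\sum_{k=0}^{N-1}\St(w_{k+1}z_{k+1}-\mu w_kz_k)
 \leq-\tfrac12|\psi_0'|^2 .
\end{equation}
Because $\St$ is a Hermitian form and $|\mu|=1$, expanding both sides
verifies that
\[
 \St(w_{k+1}z_{k+1}-\mu w_kz_k)=w_kw_{k+1}\St(z_{k+1}-\mu z_k)
 +(w_k-w_{k+1})\big(w_k\St(z_k)-w_{k+1}\St(z_{k+1})\big).
\]
This is the discrete form of Jacobi's ground-state substitution. Summing
it over $k$ yields
\begin{equation}\label{eq:split}
 \Sigma=(1-w_1)\St(z_0)
 +\sum_{k=0}^{N-2}w_kw_{k+1}\St(z_{k+1}-\mu z_k)
 +\sum_{k=1}^{N-1}\kappa_k\big(-\St(w_kz_k)\big).
\end{equation}
We show that all three terms are nonnegative. For the first, this follows
from~\eqref{eq:first}.

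For the second, the states $x_k'=x_{k+1}-\mu x_k$ and the pairs
$z_{k+1}-\mu z_k$ form a trajectory of~\eqref{eq:sys} with $x_0'=0$.
By~\eqref{eq:passive} and~\eqref{eq:matched},
\[
 \sum_{k=0}^{j}\St(z_{k+1}-\mu z_k)\geq\tfrac12g^2|x_{j+1}'|^2\geq0,
 \qquad 0\leq j\leq N-2 .
\]
The products $w_kw_{k+1}$ decrease, so summation by parts applies.

For the third, Lemma~\ref{lem:dual} gives
$\sum_{k=j}^{N-1}(-\St(w_kz_k))\geq\frac12|\psi_j|^2\geq0$. The
$\kappa_k$ are nonnegative and nondecreasing, so summation by parts
applies again. Thus $\Sigma\geq0$, and~\eqref{eq:upper}
proves~\eqref{eq:claim}.

In case (ii), the optimal cost is finite, because~\eqref{eq:passive}
with $u=0$ gives $\|A\|\leq1$. Write it as $\frac12x_0^TPx_0$. By the
Bellman equation, $\psi_0=Px_0$ and $\psi_1=\rho Px_1=\rho\mu\psi_0$ form
an adjoint triple with $z_0$. Lemma~\ref{lem:dual} and~\eqref{eq:first}
give $0\leq(\rho^2-1)|\psi_0|^2$. So $\psi_0=\psi_1=0$,
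and~\eqref{eq:claim} holds.

In both cases, \eqref{eq:sys} and~\eqref{eq:adjoint} imply
\[
 |u_0|_R^2+|y_0|_Q^2=\psi_0^*x_0-\psi_1^*x_1 .
\]
The right side vanishes by~\eqref{eq:claim}. Therefore $u_0=0$,
$Ax_0=\mu x_0$, and $QCx_0=0$. Detectability forces $x_0=0$, so
$A_{\rm cl}$ has no eigenvalue on the unit circle.

Finally, replace $(A,B)$ by $(\tau A,\tau B)$ with $\tau\in[0,1]$. The
new system satisfies~\eqref{eq:passive}. It is detectable for $\tau<1$
because $\|\tau A\|<1$. By the above, its closed-loop matrix
$A_{\rm cl}(\tau)$ never has an eigenvalue on the unit circle. This
matrix is continuous in $\tau$, since it comes from a strongly convex
quadratic problem with continuous coefficients. In case (ii), this is
seen by scaling all signals by $\rho^{k/2}$, which gives a problem on
$\ell^2$ whose state matrix has norm at most $\sqrt\rho$. As
$A_{\rm cl}(0)=0$, the matrix $A_{\rm cl}(1)$ is Schur.
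\end{proof}

\begin{corollary}\longthmtitle{Bus-by-bus condition for power
networks}\label{cor:grid}
Consider any network, actuator set $\Iu$, sampling period $T$, and finite
horizon $N$, with tapered stage weights. Suppose that, for some $g>0$,
\begin{equation}\label{eq:bus}
 |c_id_i-g^2|\leq2gc_iE_i\qquad\text{for all }i\in\Iu .
\end{equation}
Then the finite-horizon controller makes~\eqref{eq:lin} exponentially
stable. The same feedback makes $(\lambda^\infty,0)$ locally
exponentially stable for~\eqref{eq:swing}.
\end{corollary}
\begin{proof}
Integrate~\eqref{eq:energy} over a sampling interval and apply Jensen's
inequality. In the coordinates $x/\sqrt T$, the sampled system is passive
with index $\Gamma=\diag(E_i)_{i\in\Iu}$. It is detectable because $A$
is Schur. For real $z$,
\[
 \St(z)-g^2S(z)=\sum_{i\in\Iu}
 \big(c_i^2E_iu_i^2+(c_id_i-g^2)u_iy_i+g^2E_iy_i^2\big),
\]
which is nonnegative under~\eqref{eq:bus}. So $A_{\rm cl}$ is Schur by
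Theorem~\ref{thm:taper}. For~\eqref{eq:swing}, the closed-loop map
between sampling times is smooth, with Jacobian $A_{\rm cl}$ at the
equilibrium. In both models, the state between sampling times is bounded
by a constant multiple of the last sampled state.
\end{proof}

Condition~\eqref{eq:bus} holds whenever $c_id_i$ has the same positive
value at all actuated buses. The effort prices $c_i$ can therefore be
arbitrary. The local conclusion is unchanged if one adds the top layer
of~\cite{ZC-bilayer}, or adds to~\eqref{eq:mpc} convex constraints that
contain the origin in their interior. Both are inactive near the
equilibrium.

\subsection{Limits on the stage weights}

For finite $N$, associate with the stage weights the trigonometric
polynomial
\[
 W(\nu)\triangleq1+2\sum_{k=1}^{N-1}w_k\cos k\nu .
\]
Flat weights give the Dirichlet kernel
$\sin((N-\frac12)\nu)/\sin(\nu/2)$. The linear taper gives the Fej\'er
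kernel $\sin^2(N\nu/2)/(N\sin^2(\nu/2))$.

\begin{theorem}\longthmtitle{Positive definiteness is necessary and the
linear taper is extremal}\label{thm:converse}
Fix $T,c,d>0$, a finite horizon $N$, and stage weights. Suppose that
$A_{\rm cl}$ has spectral radius at most one for every two-bus network
with positive inertias and damping coefficients, $p=0$, $\Iu=\{1\}$,
$c_1=c$, and $d_1=d$. Then $W(\nu)\geq0$ for all $\nu$. Consequently,
\[
 \sum_{k=0}^{N-1}w_k\leq\frac{N+1}{2},
\]
with equality only for the linear taper~\eqref{eq:triangle}. In
particular, for every $N\geq2$, flat weights make some two-bus network
exponentially unstable.
\end{theorem}
\begin{proof}
Suppose that $W(\nu)<0$ for some $\nu$. By symmetry and continuity we may
take $\nu\in(0,\pi)$. Rescaling time, we may assume $T=1$. Multiplying
$M$, $E$ and $L$ by $a>0$ has the same effect as multiplying $c$ by
$a^2$. It thus suffices to find an unstable example with $c=1$ and some
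$d>0$.

Start with $E=0$, $M_1=1$, $M_2=m$, and susceptance $\nu^2m/(1+m)$. The
impulse response from $\alpha_1$ to $\omega_1$ is
$(1+m\cos\nu t)/(1+m)$. Integrating it gives the Markov parameters
$h_0=F$ and $h_k=CA^{k-1}B$ of the sampled system:
\[
 h_0=\frac{1+m\sigma}{2(1+m)},\qquad
 h_k=\frac{1+m\sigma\cos k\nu}{1+m}\quad(k\geq1),\qquad
 \sigma\triangleq\frac{\sin^2(\nu/2)}{(\nu/2)^2}.
\]
Hence
\begin{equation}\label{eq:Delta}
 \Delta\triangleq\sum_{k=0}^{N-1}w_kh_k\cos k\nu
 =\frac{2W(\nu)+m\sigma\big(W(0)+W(2\nu)\big)}{4(1+m)} .
\end{equation}
Fix $m>0$ so small that $\Delta<0$.

The matrix $A$ has the three simple eigenvalues $1$ and
$e^{\pm\jmath\nu}$. Let $v$ be an eigenvector for $e^{\jmath\nu}$. In
this mode $\omega_1$ is a nonzero multiple of $e^{\jmath\nu t}$, so
$Cv\neq0$. For small $d$, the matrix $A_{\rm cl}$ has an eigenpair
$(\mu,x_0)=(e^{\jmath\nu},v)+O(d)$. The planned inputs from $x_0$ are
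$O(d)$, so $y_k=e^{\jmath k\nu}Cv+O(d)$. Optimality with respect to $u_0$
reads $u_0=-d\sum_kw_kh_ky_k$. Since $E=0$, \eqref{eq:energy} gives
\[
 \tfrac12(|\mu|^2-1)|x_0|^2=\re u_0^*y_0=-d\,\Delta\,|Cv|^2+O(d^2).
\]
Thus $|\mu|>1$ for small $d>0$. By continuity, this persists for small
positive $E_1,E_2$, contradicting the hypothesis. So $W\geq0$.

The rest is Fej\'er's extremal problem~\cite{Fejer}. We have
$\sum_{j=0}^{N-1}W(2\pi j/N)=N$, and therefore
$2\sum_kw_k-1=W(0)\leq N$. In case of equality, $W$ has a zero of order
at least two at each $2\pi j/N$ with $1\leq j\leq N-1$. These zeros and
the value $W(0)=N$ determine a trigonometric polynomial of degree at most
$N-1$. So $W$ is the Fej\'er kernel.
\end{proof}

The matrix $A_{\rm cl}$ also governs the large-signal behavior under soft
frequency limits.

\begin{proposition}\longthmtitle{Soft frequency limits}\label{prop:soft}
Consider the finite-horizon controller for~\eqref{eq:lin}, with each term
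$d_iy_{k,i}^2$ in~\eqref{eq:mpc} replaced by
$d_i\dist(y_{k,i},[\underline\omega_i,\bar\omega_i])^2$. Let
$\beta=\max_i\max\{|\underline\omega_i|,|\bar\omega_i|\}$, and let
$A_{\rm cl}$ be the closed-loop matrix for the quadratic cost. If
$A_{\rm cl}$ is Schur, every trajectory satisfies
$\limsup_k|x_k|\leq K\beta$, with $K$ independent of the limits and the
initial state. If $A_{\rm cl}$ has an eigenvalue outside the closed unit
disk, some trajectories diverge exponentially.
\end{proposition}
\begin{proof}
The derivative of $\frac12\dist(y,[\underline\omega_i,\bar\omega_i])^2$
differs from $y$ by at most $\beta$. The gradients of the two costs with
respect to the inputs therefore differ by at most a constant times
$\beta$. By strong convexity, so do their minimizers, uniformly in the
state. The closed loop is thus $x_{k+1}=A_{\rm cl}x_k+e_k$ with
$|e_k|\leq K'\beta$, which proves the first claim. If $\ell$ is a unit
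left eigenvector for an eigenvalue with $|\mu|>1$, then
$|\ell^*x_{k+1}|\geq|\mu||\ell^*x_k|-K'\beta$. This gives exponential
divergence whenever $|\ell^*x_0|>K'\beta/(|\mu|-1)$.
\end{proof}

\section{Minimum-effort controller with frequency limits}\label{sec:safe}

We now turn to~\eqref{eq:ocp}, where frequency deviations within the
limits cost nothing and the limits may be hard. We will show that
stability is decided by the pricing rule
\begin{equation}\label{eq:price}
 c_i(E_i+\gamma M_i)\ \text{ is the same for all }i\in\mathcal I .
\end{equation}
When it holds, we divide the cost by the common value. This keeps $\phi$
a frequency requirement and gives $R=(E+\gamma M)^{-1}$.

\subsection{Properties of the optimal solution}

Let $L^2_\gamma$ be the space of signals with
$\int_0^\infty e^{-\gamma t}|\alpha|^2dt<\infty$. Since~\eqref{eq:lin} is
stable, the linear map $(x_0,\alpha)\mapsto(x,\omega,M\dot\omega)$ is
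bounded when all signals carry this norm. The cost $J$ is jointly convex,
lower semicontinuous by Fatou's lemma, and strongly convex in $\alpha$.
Each feasible state therefore has a unique optimal input.

Every tail of an optimal trajectory is optimal. Hence re-solving
\eqref{eq:ocp} at arbitrary sampling times, and following the plan in
between, reproduces the same trajectory. The closed-loop trajectories are
thus the optimal ones.

Under hard limits, a state is feasible whenever its frequencies at buses
with inertia are within the limits. Indeed, one can ramp these
frequencies linearly to zero and hold the others at zero, using a bounded
input. Under~\eqref{eq:soft}, all states are feasible.

\begin{lemma}\longthmtitle{Continuity along rays}\label{lem:ray}
If $x_0$ is feasible, then $V(\tau x_0)\leq V(x_0)$ for $\tau\in[0,1]$,
and the optimal input $\alpha_\tau$ from $\tau x_0$ depends continuously
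on $\tau$ in $L^2_\gamma$.
\end{lemma}
\begin{proof}
The function $V$ is convex and nonnegative with $V(0)=0$, which gives the
bound. It is also lower semicontinuous. Indeed, inputs of bounded cost
have a weakly convergent subsequence, and $J$ is weakly lower
semicontinuous. So $f(\tau)=V(\tau x_0)$ is finite, convex and lower
semicontinuous on $[0,1]$, hence continuous. Using
$(\alpha_\tau+\alpha_{\tau'})/2$ as an input from $(\tau+\tau')x_0/2$
gives
\[
 \frac18\int_0^\infty e^{-\gamma t}|\alpha_\tau-\alpha_{\tau'}|_R^2\,dt
 \leq\frac{f(\tau)+f(\tau')}{2}-f\Big(\frac{\tau+\tau'}{2}\Big).
\]
The right side tends to zero as $\tau'\to\tau$.
\end{proof}

\begin{lemma}\longthmtitle{Exponential optimal
trajectories}\label{lem:exp}
Let $Q\succeq0$ be real, and let $s\in\mathbb C$ and $\xi\in\mathbb C^n$
satisfy $0<\re s<\gamma/2$ and
\[
 \big(Z(\gamma-s)RZ(s)+Q\big)\xi=0 .
\]
Then $\theta(t)=\re(e^{st}\xi/s)$ is the optimal trajectory from its
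initial state when $\phi(\omega)$ is replaced by $\frac12|\omega|_Q^2$
in~\eqref{eq:ocp}.
\end{lemma}
\begin{proof}
The trajectory has $\omega=\re(e^{st}\xi)$, input
$\alpha=\re(e^{st}Z(s)\xi)$, and finite cost. Perturb the input by
$\delta\alpha\in L^2_\gamma$, and let $\delta\omega$ be the resulting
change in frequency. Their Laplace transforms converge at $\gamma-s$,
where they satisfy $\widehat{\delta\alpha}=Z(\gamma-s)\widehat{\delta\omega}$.
Since $Z$ is symmetric, the first variation of the cost is
\[
 \re\Big(\widehat{\delta\alpha}^{\,T}RZ(s)\xi
 +\widehat{\delta\omega}^{\,T}Q\xi\Big)
 =\re\widehat{\delta\omega}^{\,T}\big(Z(\gamma-s)RZ(s)+Q\big)\xi=0 .
\]
Convexity gives optimality.
\end{proof}

\subsection{A bound on the undiscounted effort}

Optimality directly bounds only the discounted effort, which is
compatible with exponential growth. To remove the discount, we move the
frequency toward an average of its own future values, by an amount
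proportional to $e^{\gamma t}$. Convexity controls the effect on the
penalty. The following inequality controls the effect on the effort.

\begin{lemma}\longthmtitle{Frequency-domain inequality}\label{lem:fdi}
Let $R=(E+\gamma M)^{-1}$ and $s=\jmath\nu$ with $\nu\neq0$ real. If
$\hat\alpha=Z(s)\hat\omega$, then
\[
 \re\Big[\Big(1-\frac12\,\frac{\gamma}{\gamma-s}\Big)\,
 \hat\alpha^*RZ(\gamma+s)\hat\omega\Big]\geq0 .
\]
\end{lemma}
\begin{proof}
The scalar factor equals
\[
 \frac{\gamma-2s}{2(\gamma-s)}
 =\frac{|\gamma+2s|^2}{2|\gamma+s|^2}\cdot\frac{\gamma+s}{\gamma+2s},
\]
so we may replace it by $(\gamma+s)/(\gamma+2s)$. Let
$H=2s/(\gamma+2s)$, and note that $\re H=|H|^2$. The identity
$(\gamma+s)Z(\gamma+s)=sZ(s)+\gamma(\gamma+2s)M+\gamma E$ gives
\[
 \frac{\gamma+s}{\gamma+2s}Z(\gamma+s)\hat\omega
 =\tfrac12H\hat\alpha+(E+\gamma M)\hat\omega-HE\hat\omega .
\]
Multiply on the left by $\hat\alpha^*R$ and take real parts. Since
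$\re\hat\alpha^*\hat\omega=|\hat\omega|_E^2$, the result is
\[
 \tfrac12|H|^2|\hat\alpha|_R^2+|\hat\omega|_E^2
 -\re\big(H\hat\alpha^*RE\hat\omega\big)
 =\tfrac12|\overline H\hat\alpha-E\hat\omega|_R^2
 +\hat\omega^*\big(E-\tfrac12ERE\big)\hat\omega .
\]
This is nonnegative because $ERE\preceq E$.
\end{proof}

\begin{proposition}\longthmtitle{A priori effort bound}\label{prop:bound}
Let $R=(E+\gamma M)^{-1}$. There is a constant $K$, depending only on the
network and $\gamma$, with the following property. If the optimal input
from a feasible state $x_0$ vanishes after a finite time, then
\[
 \int_1^\infty|\alpha(t)|\,dt\leq\frac Kr\big(|x_0|^2+V(x_0)\big).
\]
\end{proposition}
\begin{proof}
Write $\Pi=|x_0|^2+V(x_0)$. Below, $K$ denotes constants that depend only
on the network and $\gamma$. For $\xi\in L^2(\real)$ with
$M\xi\in H^1(\real)$, define
\[
 (\mathcal Z\xi)(t)=M\dot\xi(t)+(E+\gamma M)\xi(t)
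 +L\int_{-\infty}^te^{-\gamma(t-t')}\xi(t')\,dt' .
\]
This operator is causal, with Fourier symbol $Z(\gamma+\jmath\nu)$. If
$\xi$ vanishes for $t\leq0$, substitution in~\eqref{eq:lin} shows that
the input $e^{\gamma t}\mathcal Z\xi$ produces the frequency
$e^{\gamma t}\xi$ from the zero state.

\emph{Step 1: an inequality on the whole line.} Take
$\ones^T\theta(0)=0$. Extend $\theta$ by zero for $t\leq-1$. On $[-1,0]$,
let it be the cubic with $\theta(-1)=\dot\theta(-1)=0$ that reaches the
state $x_0$ at time $0$, with zero final slope at the buses without
inertia. Define $\omega$ and $\alpha$ for $t<0$ by~\eqref{eq:lin}. Then
\begin{equation}\label{eq:local}
 \int_{-1}^\infty e^{-\gamma t}
 \big(|\alpha|^2+|\omega|^2+|M\dot\omega|^2\big)dt\leq K\Pi .
\end{equation}
The state decays exponentially once the input has stopped. Hence
$\alpha,\omega\in L^2(\real)$ and $M\omega,L\theta\in H^1(\real)$, and
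the Fourier transforms satisfy $\hat\alpha=Z(\jmath\nu)\hat\omega$. Let
\[
 \omega^+(t)=\int_0^\infty\gamma e^{-\gamma t'}\omega(t+t')\,dt',
 \qquad \xi=\omega-\tfrac12\omega^+ .
\]
The map $\omega\mapsto\omega^+$ has symbol $\gamma/(\gamma-\jmath\nu)$.
Lemma~\ref{lem:fdi} and Plancherel's theorem give
\begin{equation}\label{eq:pos}
 \int_\real\alpha^TR\,\mathcal Z\xi\,dt\geq0 .
\end{equation}

\emph{Step 2: removing the past.} Fix a smooth $\chi:\real\to[0,1]$ with
$\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$, and let
$\xi_0=(1-\chi)\xi$. By~\eqref{eq:local} and the Cauchy--Schwarz
inequality, $|\omega^+(t)|\leq Ke^{\gamma t}\sqrt\Pi$. Also
$\dot\omega^+=\gamma(\omega^+-\omega)$. It follows that
$\int_\real(|\xi_0|^2+|M\dot\xi_0|^2)dt\leq K\Pi$. Since $\xi_0$ vanishes
for $t\geq1$,
\[
 \int_{-1}^1|\mathcal Z\xi_0|^2dt\leq K\Pi,\qquad
 |(\mathcal Z\xi_0)(t)|\leq Ke^{-\gamma t}\sqrt\Pi\quad(t>1).
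\]
Together with~\eqref{eq:local}, these bounds give
$|\int_\real\alpha^TR\,\mathcal Z\xi_0\,dt|\leq K\Pi$. Subtracting this
term from~\eqref{eq:pos} and using causality,
\begin{equation}\label{eq:cut}
 \int_0^\infty\alpha^TR\,\mathcal Z(\chi\xi)\,dt\geq-K\Pi .
\end{equation}

\emph{Step 3: a competing trajectory.} Let $e(t)=R\alpha(t)/|R\alpha(t)|$
when $t\geq1$ and $\alpha(t)\neq0$, and let $e(t)=0$ otherwise. Let $K_0$
be the $L^\infty$ gain of the stable proper system $G(\gamma+s)$, and let
$v$ be its response from rest to $-(r/K_0)e$. Then
\[
 v=0\ \text{ for }t<1,\qquad |v|\leq r,\qquad \mathcal Zv=-(r/K_0)e .
\]
In particular, $\phi(v)=0$.

Choose $t_1>1$ such that $\alpha$ and $\phi(\omega)$ vanish after $t_1$.
Let $\tilde\chi:\real\to[0,1]$ be smooth, compactly supported, and equal
to $\chi$ on $(-\infty,t_1]$. For $\varepsilon>0$ so small that
$\varepsilon e^{\gamma t}\tilde\chi\leq1$, set
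\begin{align*}
 \omega_\varepsilon&=\omega+\varepsilon e^{\gamma t}\tilde\chi
 \big(\tfrac12\omega^++\tfrac12v-\omega\big),&
 \alpha_\varepsilon&=\alpha+\varepsilon e^{\gamma t}
 \mathcal Z\big(\tilde\chi(\tfrac12v-\xi)\big).
\end{align*}
The input $\alpha_\varepsilon$ produces $\omega_\varepsilon$ from $x_0$.
It is locally square integrable and eventually constant, so it lies in
$L^2_\gamma$.

Since $\mathcal Z$ is causal and $\alpha=0$ after $t_1$, the discounted
effort changes by
\[
 \varepsilon\int_0^\infty\alpha^TR\big(\tfrac12\mathcal Zv
 -\mathcal Z(\chi\xi)\big)dt+O(\varepsilon^2)
 \leq\varepsilon\Big(K\Pi-\frac{r}{2K_0}\int_1^\infty|R\alpha|\,dt\Big)
 +O(\varepsilon^2),
\]
where we used~\eqref{eq:cut}. For the penalty, convexity and $\phi(v)=0$
give
\[
 \phi(\omega_\varepsilon)-\phi(\omega)\leq
 \varepsilon e^{\gamma t}\tilde\chi
 \big(\tfrac12\phi(\omega^+)-\phi(\omega)\big).
\]
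By Jensen's inequality and Fubini's theorem,
$\int_0^\infty\phi(\omega^+)dt\leq\int_0^\infty\phi(\omega)dt<\infty$.
The discounted penalty therefore increases by at most
\[
 \varepsilon\Big(\frac12\int_0^\infty\phi(\omega)\,dt
 -\int_1^\infty\phi(\omega)\,dt\Big)
 \leq\frac\varepsilon2\int_0^1\phi(\omega)\,dt\leq\varepsilon K\Pi .
\]
By optimality, the total change in cost is nonnegative. Dividing by
$\varepsilon$ and letting $\varepsilon\to0$ proves the bound.
\end{proof}

\subsection{Frequency safety and global asymptotic stability}

\begin{theorem}\longthmtitle{Pricing rule for stability at every discount
rate}\label{thm:safe}
Consider any linearized network~\eqref{eq:lin} with $\Iu=\mathcal I$, any
$\gamma>0$, and any prices $c_i>0$. The following are equivalent:
\begin{enumerate}
\item the pricing rule~\eqref{eq:price} holds;
\item for every frequency requirement and every feasible initial state,
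the optimal input vanishes after a finite time and $x(t)\to0$;
\item for every frequency requirement, the optimal state trajectory from
every feasible initial state is bounded.
\end{enumerate}
In that case the origin is asymptotically stable and attracts all
feasible states. Hard frequency limits hold for almost all $t\geq0$, and
for all $t\geq0$ at buses with inertia.
\end{theorem}
\begin{proof}
There is an open neighborhood $\mathcal O$ of the origin from which the
uncontrolled response satisfies $|\omega(t)|\leq r$ for all $t\geq0$.
From $\mathcal O$ the zero input has zero cost, and is therefore optimal.
This proves Lyapunov stability. It also shows that three properties of an
optimal trajectory are equivalent: it enters $\mathcal O$, its input
vanishes after a finite time, and it converges to the origin. The safety
statement follows from finiteness of the cost and continuity of
$M\omega$.

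(i)$\Rightarrow$(ii). Fix a feasible $x_0$. Let $\Theta$ be the set of
$\tau\in[0,1]$ for which the optimal trajectory from $\tau x_0$ has these
three properties. Clearly $0\in\Theta$. By Lemma~\ref{lem:ray}, the state
at any fixed time is continuous in $\tau$, so $\Theta$ is open in
$[0,1]$.

Suppose that $\tau_j\in\Theta$ and $\tau_j\to\tau$.
Proposition~\ref{prop:bound} and Lemma~\ref{lem:ray} give
\[
 \int_1^\infty|\alpha_{\tau_j}|\,dt\leq\frac Kr\big(|x_0|^2+V(x_0)\big).
\]
Since $\alpha_{\tau_j}\to\alpha_\tau$ in $L^1$ on bounded intervals,
$\alpha_\tau$ obeys the same bound. The state of an exponentially stable
linear system with an integrable input tends to zero, so
$\tau\in\Theta$. Thus $\Theta$ is also closed, and $\Theta=[0,1]$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Suppose that~\eqref{eq:price} fails. Then
$a=R(E+\gamma M)\ones$ is not a multiple of $\ones$, so $a^TLa>0$. Let
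$\xi=\ones-\varepsilon a$. Since $L\ones=0$,
\[
 \xi^TZ(\gamma)RL\xi=-\varepsilon\,a^TLa+O(\varepsilon^2),
\]
which is negative for small $\varepsilon>0$. Fix such an $\varepsilon$.
As $sZ(s)\to L$ when $s\to0$, there is a real $s\in(0,\gamma/2)$ for
which $b=-Z(\gamma-s)RZ(s)\xi$ satisfies $\xi^Tb>0$. The matrix
$Q=bb^T/(\xi^Tb)$ is positive semidefinite and $Q\xi=b$. By
Lemma~\ref{lem:exp}, the trajectory $\theta=e^{st}\xi/s$ is optimal for
the penalty $\frac12|\omega|_Q^2$.

Now take
\[
 \phi(\omega)=\tfrac12\max\big\{|\omega|_Q^2-|\xi|_Q^2,\,0\big\}.
\]
This is a frequency requirement, since $|\xi|_Q^2=\xi^Tb>0$. It is at
least $\frac12|\omega|_Q^2-\frac12|\xi|_Q^2$ everywhere, with equality
along the trajectory. The trajectory is therefore optimal for $\phi$ as
well. It is unbounded because $L\xi\neq0$, so (iii) fails.
\end{proof}

The requirement constructed in the last step limits a linear combination
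of bus frequencies. We do not claim that~\eqref{eq:price} is necessary
when only individual frequencies are limited. Section~\ref{sec:examples}
shows that some condition on the prices is needed in that case too.

\begin{remark}\longthmtitle{Meaning of the pricing rule}
{\rm Each bus can compute its price from its own damping and inertia,
without any knowledge of the lines. For a long look-ahead the rule tends
to $c_i\propto1/E_i$, and for a short one it tends to $c_i\propto1/M_i$
when all inertias are positive. Buses outside $\mathcal I^\omega$ take
part in the optimization, and no restriction is placed on the sign of
their inputs. The rule also makes the matrix $Z(\gamma-s)RZ(s)$ of
Lemma~\ref{lem:exp} symmetric, which is a second-order counterpart of the
symmetry studied in~\cite{MS}.}\oprocend
\end{remark}

\begin{remark}\longthmtitle{Nonlinear power flows}
{\rm Suppose that a real-time layer adds
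\[
 D^TY_b\big(\sin\lambda-\sin\lambda^\infty
 -\diag(\cos\lambda^\infty)(\lambda-\lambda^\infty)\big)
\]
to the optimal input. Then~\eqref{eq:swing} coincides with~\eqref{eq:lin},
so under~\eqref{eq:price} safety and convergence hold for the nonlinear
network from every feasible state. The correction is of second order in
$\lambda-\lambda^\infty$ and uses only the lines incident to each bus. It
requires knowledge of $\lambda^\infty$, and its effort is not counted
in~\eqref{eq:ocp}.}\oprocend
\end{remark}

\section{Numerical examples}\label{sec:examples}

Both examples are computed in closed form.

We first take the values $T=0.2$\,s and $N=50$ used in the simulations
of~\cite{ZC-bilayer}. Consider the undamped two-bus network from the
proof of Theorem~\ref{thm:converse}, with a swing mode at $1$\,Hz. Then
$\nu=0.4\pi$ and $\sigma\approx0.875$. Flat weights give $W(0)=99$ and
$W(\nu)=W(2\nu)=-1$. The linear taper gives $W(0)=50$ and
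$W(\nu)=W(2\nu)=0$. By~\eqref{eq:Delta},
\[
 \Delta_{\rm flat}=\frac{49m\sigma-1}{2(1+m)},\qquad
 \Delta_{\rm taper}=\frac{25m\sigma}{2(1+m)} .
\]
If the unactuated machine has $2\%$ of the inertia of the actuated one,
then $\Delta_{\rm flat}<0$. For sufficiently small gain and damping, the
flat controller then destabilizes the mode, although its horizon spans
ten full periods. By Proposition~\ref{prop:soft}, it also has divergent
trajectories under soft limits. The tapered controller with quadratic
cost is stabilizing for all $c,d>0$ and all positive damping
coefficients, by Corollary~\ref{cor:grid}. This example does not conflict
with~\cite{ZC-bilayer}, whose controller includes the filter.

We next show that a cheap neighboring actuator can destabilize the
minimum-effort controller. Take two buses with $M_1=M_2=1$, susceptance
$1/2$, $p=0$, and $\gamma=2$. Start with $E=0$ and the penalty
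$\frac12d\omega_1^2$. Then
\[
 G_{11}(s)=\frac1{2s}+\frac{s}{2(s^2+1)},\qquad
 G_{12}(s)=\frac1{2s}-\frac{s}{2(s^2+1)},
\]
and the equation in Lemma~\ref{lem:exp} has a nonzero solution when
\[
 1+d\Big(\frac{G_{11}(s)G_{11}(2-s)}{c_1}
 +\frac{G_{12}(s)G_{12}(2-s)}{c_2}\Big)=0 .
\]
The residues of $G_{11}$ and $G_{12}$ at $\jmath$ are $1/4$ and $-1/4$.
Moreover, $G_{11}(2-\jmath)=(31+13\jmath)/80$ and
$G_{12}(2-\jmath)=(1+3\jmath)/80$. For small $d$ there is thus a simple
root near $\jmath$ with
\[
 \re s=\frac d{320}\Big(\frac1{c_2}-\frac{31}{c_1}\Big)+O(d^2).
\]
If $c_1>31c_2$, this root lies in the right half-plane for small $d>0$,
and it stays there for small positive damping. By Lemma~\ref{lem:exp},
the optimal map $x(0)\mapsto x(1)$ then has an eigenvalue outside the
unit disk. The proof of Proposition~\ref{prop:soft} applies to this map,
with $L^2_\gamma$ as the input space. So there are divergent optimal
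trajectories under the soft limit~\eqref{eq:soft} at bus $1$ alone. With
prices satisfying~\eqref{eq:price}, all optimal trajectories of the same
network converge, for every $d>0$.

\section{Conclusions}

For linearized networks with an exact model, we have identified two
settings in which predictive frequency control needs no stabilizing
device and no lower bound on its look-ahead. With matched quadratic
costs, a linear taper of the stage weights stabilizes every detectable
passive linear system at every horizon. Flat weights have no such
guarantee beyond one step. With all buses actuated and exponential
discounting, a local pricing rule is necessary and sufficient for
minimum-effort control to converge under every frequency requirement. It
remains open whether global convergence holds for a finite tapered
horizon with active frequency limits. It is also open how far the pricing
rule extends to partial actuation, input limits, model errors, and
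optimization over the nonlinear dynamics.

\end{document}
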